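# KERNEL DENSITY ESTIMATION FOR LINEAR PROCESSES WITH SMOOTH INNOVATION DENSITY AND ARBITRARY MEMORY: TOTAL VARIATION APPROXIMATION AND LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of a causal linear process whose innovation density has $J\ge2$ continuous, bounded and integrable derivatives. Nothing is required of the moments or the coefficients beyond convergence of the defining series. Take a set of measure $o(n^{-2/J})$ inside a fixed compact set on which the marginal density is positive. The unordered observations in this set are shown to be asymptotically equivalent, in total variation, to those of a conditionally i.i.d. sample. For bounded, compactly supported kernels and bandwidths with $nb_n\to\infty$ and $b_n=o(n^{-2/J})$, this determines the asymptotic law of the kernel estimator. It also gives a necessary and sufficient condition for the normal limit of the independent case. A second bound, for bounded innovation densities with finite variance, recovers the theorem of Hallin and Tran.

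*Key words and phrases:* Density estimation, linear process, long memory, total variation, Cox process, asymptotic normality.

## 1. Introduction

A kernel density estimator computed from a time series often has the same limit law as one computed from independent data. Hart (1996) called this effect whitening by windowing. For linear processes it was studied by Chanda (1983) and by Hallin and Tran (1996). Wu and Mielniczuk (2002) proved it under the minimal bandwidth condition, for summable coefficients and innovations with finite variance and a Lipschitz density. They also showed that, under regularly varying long memory, the limit depends on the bandwidth. Honda (2009) treated innovations with infinite variance. El Machkouri (2014) and Wang and Woodroofe (2014) treated random fields. All these results restrict the decay of the coefficients, and they concern the distribution function of the estimator. Here we remove the restriction for smooth innovation densities, and we approximate in total variation the data from which the estimator is computed.

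Let $X_t=\sum_{r\ge0}a_rZ_{t-r}$, where the $Z_t$ are i.i.d. with density $g$. There is no loss in omitting a location parameter and taking $a_0=1$. Let $f$ be the density of $X_t$. For a kernel $K$, bandwidths $b_n\to0$ and distinct points $x_1,\dots,x_k$, put
$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big),\qquad T_n=(nb_n)^{1/2}\big(f_n(x_i)-Ef_n(x_i)\big)_{1\le i\le k}.$$
Theorem 3.1 of Hallin and Tran (1996) states that
$$T_n\xrightarrow{d}N(\mathbf 0,\boldsymbol C),\qquad \boldsymbol C=\operatorname{diag}\Big(f(x_i)\int K^2\Big).\tag{1.1}$$
It assumes a Lipschitz kernel, innovations with finite variance and an integrable characteristic function, $|a_r|=O(r^{-4-\delta})$ for some $\delta>0$, and $nb_n^{(13+2\delta)/(3+2\delta)}/\log\log n\to\infty$.

For a Borel set $B$, define the *window sample*
$$\xi_n=\sum_{t=1}^n1_B(X_t)\,\delta_{X_t}.$$
It records the exact values that fall in $B$, but not their times. Put
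$$Y_t=\sum_{r\ge1}a_rZ_{t-r},\qquad p_t(x)=g(x-Y_t),\qquad \Lambda_n=p_1+\dots+p_n.$$
Let $\xi_n^*$ be the window sample of $n$ i.i.d. variables with density $f$. Let $\xi_n^\circ$ be that of $n$ variables which, given $\Lambda_n$, are i.i.d. with density $\Lambda_n/n$.

Section 2 collects the assumptions and tools. Section 3 contains the main result, Theorem 3.1. Suppose that $g$ has $J\ge2$ continuous, bounded and integrable derivatives, and that $B$ lies in a fixed compact set on which $f>0$. Then
$$d(\xi_n,\xi_n^\circ)\le C|B|^{1/2}n^{1/J}+\eta(|B|),\qquad \lim_{b\to0}\eta(b)=0,$$
where $d$ is the total variation distance between laws. The coefficients are arbitrary and no moment need exist. In particular, the theorem applies in cases where whitening fails.

Section 4 draws the consequences for bounded, compactly supported kernels, at points where $f>0$, when $nb_n\to\infty$ and $b_n=o(n^{-2/J})$. The law of $T_n$ is asymptotically the convolution of $N(\mathbf0,\boldsymbol C)$ with the law of an explicit functional of $\Lambda_n$. This gives a necessary and sufficient condition for (1.1). Moreover, (1.1) holds for all such kernels if and only if $d(\xi_n,\xi_n^*)\to0$.

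These results ask more of $g$ than Hallin and Tran do, and they exclude very slowly decreasing bandwidths. Section 5 therefore gives a second total variation bound, for bounded $g$ and finite variance. From it we deduce their theorem in full, with $nb_n\to\infty$ as the only lower restriction on the bandwidth.

The closest earlier comparisons of samples known to us are the following. Neumann (1998) coupled a mixing sample with an i.i.d. one so that they differ by $O((n^{1/2}|B|+1)\log n)$ points in an interval $B$. Such a coupling does not bound the total variation distance. De Bernardini, Gallesco and Popov (2018) bounded that distance for the unordered sample of a Markov chain whose transitions are uniformly close to its stationary law. For independent observations, Poisson approximations were obtained by Barbour (1988) and Roos (2017). None of these covers long memory.

Our proof replaces the observations one at a time, in Lindeberg's manner. It uses the convolution algebra and the kind of Poisson smoothing inequality found in Roos (2017). The function $\Lambda_n$ comes from the martingale decomposition of Wu and Mielniczuk (2002), and comparison with a conditionally independent sequence is the idea behind the principle of conditioning (Jakubowski (1986)). The new step is to bound the total influence of the innovations on the future through the *entropy* of $\Lambda_n$, which depends on the smoothness of $g$ and not on the memory. The telescoping of entropies used for this is a familiar device; see, for example, Gavalakis and Kontoyiannis (2021).

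Throughout, $|B|$ is Lebesgue measure, $\mathcal L$ denotes a law, and $\mathcal F_t=\sigma(Z_s:s\le t)$. Constants $C$ may change from line to line. They never depend on $n$ or $B$.

## 2. Preliminaries

ASSUMPTION 1. The density $g$ is bounded by $M$, $a_0=1$, and $\sum_ra_rZ_{t-r}$ converges almost surely.

ASSUMPTION 2. For some integer $J\ge2$, the derivatives $g',\dots,g^{(J)}$ exist and are continuous, bounded and integrable.

ASSUMPTION 3. $nb_n\to\infty$ and $n^{2/J}b_n\to0$.

Assumption 1 is always in force. It implies $\sum a_r^2<\infty$. Indeed, let $\phi$ be the characteristic function of $Z_1$. Convergence of the series gives $\sum_r(1-|\phi(a_ru)|^2)<\infty$ for small $u$, while $1-|\phi(v)|^2\ge C^{-1}\min(1,v^2)$.

Normal, Student, logistic and stable densities satisfy Assumption 2 for every $J$. For them, Assumption 3 admits $b_n=n^{-\alpha}$ for every $0<\alpha<1$.

Note that $p_t$ is the conditional density of $X_t$ given $\mathcal F_{t-1}$, and that $f=Ep_t$. Fix a compact set $I$ with $\inf_If>0$, and let $B\subset I$ be a Borel set. Write $\zeta_t=1_B(X_t)\delta_{X_t}$.

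The finite counting measures on $B$ form a semigroup under addition. The finite signed measures on this semigroup form a commutative Banach algebra, with convolution as product and the total variation norm $\|\cdot\|$. For probability laws, $d$ is half the norm of the difference. Let $\Delta_\xi$ be the unit mass at the counting measure $\xi$, let $1=\Delta_0$, and put $D_x=\Delta_{\delta_x}-1$. For $h\in L^1(B)$ and $w\in L^1(B^2)$, define
$$[h]=\int_Bh(x)D_x\,dx,\qquad [w]=\int_B\int_Bw(x,y)D_xD_y\,dx\,dy.$$
Integrals and expectations of measures are taken setwise.

For $\lambda\ge0$ in $L^1(B)$, the measure $\Pi_\lambda=\exp[\lambda]$ is the law of the Poisson process on $B$ with intensity $\lambda$. Thus $\Pi_\lambda\Pi_{\lambda'}=\Pi_{\lambda+\lambda'}$, and $E\Pi_{\Lambda_n}$ is the law of the Cox process directed by $\Lambda_n$. Also,
$$\Delta_{\zeta_t}=1+1_B(X_t)D_{X_t}.\tag{2.1}$$

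LEMMA 2.1. *For intensities $\lambda,\lambda'$, with the convention $0/0=0$,*
$$\|[h]\Pi_\lambda\|^2\le\int_B\frac{h^2}{\lambda},\qquad \|[w]\Pi_\lambda\|^2\le2\int_B\int_B\frac{w(x,y)^2}{\lambda(x)\lambda(y)}\,dx\,dy,\tag{2.2}$$
$$\|\Pi_{\lambda'}-\Pi_\lambda\|^2\le4\int_B\frac{(\lambda'-\lambda)^2}{\lambda}.\tag{2.3}$$

PROOF. We may assume that the right hand sides are finite. By the Mecke equations, $[h]\Pi_\lambda$ and $[w]\Pi_\lambda$ have densities with respect to $\Pi_\lambda$. These are the compensated Poisson integrals, of orders one and two, of $h/\lambda$ and $w/(\lambda\otimes\lambda)$. Their second moments are at most the right hand sides in (2.2); see Last and Penrose (2018), Chapters 4 and 12. The Cauchy–Schwarz inequality gives (2.2).

For (2.3), put $h=\lambda'-\lambda$. Then $\Pi_{\lambda'}-\Pi_\lambda=\int_0^1[h]\Pi_{\lambda+\theta h}\,d\theta$. Apply (2.2), using $\lambda+\theta h\ge(1-\theta)\lambda$. □

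LEMMA 2.2. *The window sample of $n$ i.i.d. variables with density $\varphi\le M$ is within distance $M|B|$ of $\Pi_{n\varphi}$.*

PROOF. Given their numbers of points, the two processes have the same law. With $q=\int_B\varphi$, these numbers are binomial $(n,q)$ and Poisson $(nq)$. Their distance is at most $q$, by Theorem 1 of Barbour and Hall (1984). □

The next lemma is an $L^1$ form of the Landau–Kolmogorov inequality.

LEMMA 2.3. *Let $\Psi$ be a $J$ times continuously differentiable map from the line into a Banach space. For every $\tau>0$,*
$$\int\|\Psi'\|\le C_J\Big(\tau^{-1}\int\|\Psi\|+\tau^{J-1}\int\|\Psi^{(J)}\|\Big).$$

PROOF. Choose $\alpha_0,\dots,\alpha_{J-1}$ such that $\sum_i\alpha_iq(i)=q'(0)$ for all polynomials $q$ of degree less than $J$. By Taylor's formula,
$$\Big\|\tau\Psi'(z)-\sum_i\alpha_i\Psi(z+i\tau)\Big\|\le C_J\tau^{J-1}\int_z^{z+J\tau}\|\Psi^{(J)}\|.$$
Integrate over $z$ and divide by $\tau$. □

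LEMMA 2.4. *Let $\pi_t$ be the conditional law, given $\mathcal F_t$, of a random element with at most $L$ values. Then $\sum_tE\|\pi_t-\pi_{t-1}\|^2\le2\log L$.*

PROOF. Let $e_t\in[0,\log L]$ be the expected Shannon entropy of $\pi_t$. Pinsker's inequality and the martingale property give
$$E\|\pi_t-\pi_{t-1}\|^2\le2E\sum_v\pi_t(v)\log\frac{\pi_t(v)}{\pi_{t-1}(v)}=2(e_{t-1}-e_t).$$
Sum over $t$. □

LEMMA 2.5. *Under Assumption 2, $m^{-1}\sum_{t=1}^mp_t\to f$ uniformly on $I$, almost surely, as $m\to\infty$. For fixed $n$, the same holds for $m^{-1}\sum_{t=1}^mp_{n+1-t}$.*

PROOF. The sequence $(Y_t)$ is stationary and ergodic in both directions of time. The ergodic theorem gives convergence on a countable dense set. The averages and $f$ share the Lipschitz constant $\sup|g'|$, so the convergence is uniform on $I$. □

## 3. Total variation approximation: arbitrary coefficients

Assumption 2 holds throughout this section. We replace each $\zeta_t$ by a Poisson process with intensity $p_t$. The error made at time $t$ will be smoothed by the Poisson points of later times. We therefore begin by making sure that there are enough of these.

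Fix $n$, let $j^*=\lfloor\log_2n\rfloor$, and divide time backwards into blocks:
$$H_j=\{t\in\mathbb Z:2^j\le n+1-t<2^{j+1}\},\qquad \bar p_j=2^{-j}\sum_{t\in H_j}p_t,\qquad j\ge0.$$
The blocks $H_0,\dots,H_{j^*}$ cover $\{1,\dots,n\}$. Let $3\gamma=\inf_If$. Choose an infinitely differentiable $\chi\ge0$ that equals $\gamma$ on $(-\infty,\gamma]$ and vanishes on $[2\gamma,\infty)$. For $0\le t\le n$, define
$$R_j=2^j\chi(\bar p_j),\qquad \mu_t=\sum_{s=t+1}^np_s+\sum_{j<j^*}R_j,\qquad Q_t=E\big(\Delta_{\xi_t}\Pi_{\mu_t}\big).$$

LEMMA 3.1. *There is a function $\eta$, independent of $n$ and $B$, with $\eta(b)\to0$ as $b\to0$, such that*
$$d\big(Q_n,\mathcal L(\xi_n)\big)+d\big(Q_0,E\Pi_{\Lambda_n}\big)\le\eta(|B|).$$

PROOF. Lemma 2.5 shows that $\bar p_j\to f$ uniformly on $I$, almost surely. Hence $R_j$ vanishes on $I$ for all large $j$, and $\rho=\sum_{j\ge0}\sup_IR_j$ is finite almost surely. By stationarity, the law of $\rho$ does not depend on $n$.

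Each of the two pairs of laws differs by the addition of a Poisson process with intensity $\sum_{j<j^*}R_j$. Given the innovations, this process is nonempty with probability at most $\min(1,|B|\rho)$. Take $\eta(b)=2E\min(1,b\rho)$. □

For the next two lemmas, fix $1\le j\le j^*$ and put
$$H=H_j\cap\{1,\dots,n\},\qquad m=2^j,\qquad \ell=\gamma m/4.$$
If $t\in H$, the whole block $H_{j-1}$ comes after $t$. Since $u+\chi(u)\ge\gamma$ for $u\ge0$, it follows that $\mu_t\ge2\ell$. Thus
$$\Pi_{\mu_t}=\Pi_\ell\Pi_{\nu_t},\qquad \nu_t=\mu_t-\ell\ge\ell.$$
We measure the influence of $Z_t$ on the future by
$$\varepsilon_t=E\big\|E(\Pi_{\nu_t}\mid\mathcal F_t)-E(\Pi_{\nu_t}\mid\mathcal F_{t-1})\big\|.$$

LEMMA 3.2. *For $t\in H$,*
$$\|Q_t-Q_{t-1}\|\le C|B|^{1/2}m^{1/(2J)}\big(m^{-1/2}\varepsilon_t+m^{-1}\big).$$

PROOF. Since $\mu_{t-1}=\mu_t+p_t$,
$$Q_t-Q_{t-1}=E\big\{\Delta_{\xi_{t-1}}(\Delta_{\zeta_t}-\Pi_{p_t})\Pi_{\mu_t}\big\}.\tag{3.1}$$
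We have $\Pi_{p_t}-1-[p_t]=\int_0^1(1-\theta)[p_t]^2\Pi_{\theta p_t}\,d\theta$. Therefore, by (2.2),
$$\|(\Pi_{p_t}-1-[p_t])\Pi_\ell\|\le\|[p_t]\Pi_{\ell/2}\|^2\le C|B|/m.\tag{3.2}$$
As $\Delta_{\xi_{t-1}}$ is $\mathcal F_{t-1}$-measurable and has norm one, it remains to bound $E\|A_t\|$, where
$$A_t=E\big\{(\Delta_{\zeta_t}-1-[p_t])\Pi_\ell\Pi_{\nu_t}\mid\mathcal F_{t-1}\big\}.$$

Fix the innovations before time $t$. Let $\Phi(z)$ be the expectation of $\Pi_{\nu_t}$ over $Z_{t+1},\dots,Z_n$ when $Z_t=z$, and put
$$\Psi(z)=g(z)\Big(\Phi(z)-\int\Phi(u)g(u)\,du\Big).$$
The definition of $\varepsilon_t$ and (2.1) give
$$E\int\|\Psi\|=\varepsilon_t,\qquad A_t=\int_BD_x\Pi_\ell\,\Psi(x-Y_t)\,dx.\tag{3.3}$$

We next bound the derivatives of $\Psi$. Let $1\le i\le J$. For $s\le t$, the function $p_s$ does not depend on $z$. For $s>t$,
$$|\partial_z^ip_s|\le C|a_{s-t}|^i\le C|a_{s-t}|.$$
Because $\sum a_r^2<\infty$, the sum of these bounds over any $N$ values of $s$ is at most $CN^{1/2}$. In particular $|\partial_z^i\bar p_l|\le C2^{-l/2}$, and the chain rule gives $|\partial_z^iR_l|\le C2^{l/2}$. For $l>j$ the block $H_l$ precedes $t$, so $R_l$ does not depend on $z$. Since $n-t<2m$, we obtain
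$$|\partial_z^i\nu_t|\le Cm^{1/2},\qquad 1\le i\le J.\tag{3.4}$$

These derivatives exist and are continuous in $z$ for the norm of $L^1(B)$. Hence $\partial_z^i\exp[\nu_t]$ is a sum of a bounded number of terms of the form
$$[\partial_z^{i_1}\nu_t]\cdots[\partial_z^{i_r}\nu_t]\,\Pi_{\nu_t}=\Pi_{\nu_t-r\ell/J}\prod_{q=1}^r\big([\partial_z^{i_q}\nu_t]\,\Pi_{\ell/J}\big),\qquad r\le J.$$
By (2.2) and (3.4), each factor of the product has norm at most $C(m|B|/\ell)^{1/2}\le C$. By dominated convergence, $\Phi$ is $J$ times continuously differentiable, with $\|\Phi^{(i)}\|\le C$. Leibniz's rule and Assumption 2 now give $\int\|\Psi^{(i)}\|\le C$ for $0\le i\le J$.

In particular, $\Psi(z)=\int_{-\infty}^z\Psi'$. Substitution in (3.3) yields
$$A_t=\int\big[1_{B\cap(u+Y_t,\infty)}\big]\Pi_\ell\,\Psi'(u)\,du.$$
By (2.2) and Lemma 2.3,
$$E\|A_t\|\le(|B|/\ell)^{1/2}E\int\|\Psi'\|\le C(|B|/m)^{1/2}\big(\varepsilon_t/\tau+\tau^{J-1}\big).$$
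Take $\tau=m^{-1/(2J)}$. The error (3.2) is absorbed because $|B|\le|I|$. □

LEMMA 3.3. $\displaystyle\sum_{t\in H}\varepsilon_t\le Cm^{1/2+1/(2J)}$.

PROOF. Let $t_0=\min H$. For $t\in H$, write $\nu_t=F+W_t$, where
$$F=\sum_{s=t_0}^np_s+\sum_{l\le j,\ l<j^*}R_l,\qquad W_t=\sum_{j<l<j^*}R_l-\sum_{s=t_0}^tp_s-\ell.$$
The function $F$ is the same for all $t\in H$, and $W_t$ is $\mathcal F_{t-1}$-measurable.

As a function of $x$, $F/m$ and its first $J$ derivatives are bounded by a nonrandom constant. By the theorem of Kolmogorov and Tikhomirov, the class of such functions on a compact interval can be covered by at most $\exp(Cu^{-1/J})$ balls of radius $u$ in the uniform norm (van der Vaart and Wellner (1996), Theorem 2.7.1). Take $u=1/m$. We obtain a random function $\hat F$, with at most $\exp(Cm^{1/J})$ possible values, such that $|\hat F-F|\le1$ on $I$.

Put $\hat\nu_t=(\hat F+W_t)^+$. Then $|\hat\nu_t-\nu_t|\le1$ on $B$, and (2.3) gives
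$$\|\Pi_{\hat\nu_t}-\Pi_{\nu_t}\|\le2(|B|/\ell)^{1/2}\le Cm^{-1/2}.$$
Let $\pi_t$ be the conditional law of $\hat F$ given $\mathcal F_t$. Since $W_t$ is $\mathcal F_{t-1}$-measurable,
$$E(\Pi_{\hat\nu_t}\mid\mathcal F_t)-E(\Pi_{\hat\nu_t}\mid\mathcal F_{t-1})=\sum_v\big(\pi_t(v)-\pi_{t-1}(v)\big)\Pi_{(v+W_t)^+}.$$
Consequently $\varepsilon_t\le E\|\pi_t-\pi_{t-1}\|+Cm^{-1/2}$. The set $H$ has at most $m$ elements. The Cauchy–Schwarz inequality and Lemma 2.4 therefore give
$$\sum_{t\in H}\varepsilon_t\le\big(Cm\cdot m^{1/J}\big)^{1/2}+Cm^{1/2}.\qquad\square$$

THEOREM 3.1. *Suppose Assumptions 1 and 2 hold, and let $I$ be a compact set on which $f>0$. There are a constant $C$ and a function $\eta$, with $\eta(b)\to0$ as $b\to0$, such that for all $n\ge1$ and all Borel sets $B\subset I$,*
$$d(\xi_n,\xi_n^\circ)\le C|B|^{1/2}n^{1/J}+\eta(|B|).$$
*The same bound holds with $\xi_n^\circ$ replaced by the Cox process directed by $\Lambda_n$.*

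PROOF. By (3.1), $\|Q_n-Q_{n-1}\|\le4M|B|$. By Lemmas 3.2 and 3.3, the block with index $j\ge1$ contributes at most $C|B|^{1/2}2^{j/J}$ to $\sum_t\|Q_t-Q_{t-1}\|$. Summation over $j\le j^*$ gives
$$\|Q_n-Q_0\|\le C|B|^{1/2}n^{1/J}.$$
Lemma 3.1 now proves the assertion for the Cox process. By Lemma 2.2, applied conditionally on $\Lambda_n$, that process is within distance $M|B|$ of $\xi_n^\circ$. □

*Remark* 3.1. The bound is inherited by every measurable function of the window sample. Examples are estimators of derivatives, suprema over locations and bandwidths, and estimators with a data-driven bandwidth, provided they use only the values in $B$. We do not know whether the factor $n^{1/J}$ can be removed.

## 4. Asymptotic normality: arbitrary coefficients

In this section a kernel is a bounded probability density that vanishes outside $[-1,1]$. We suppose that $f(x_i)>0$ for all $i$, and we take
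$$B=B_n=\bigcup_{i=1}^k[x_i-b_n,x_i+b_n].$$
For large $n$, these intervals are disjoint and lie in a fixed compact set $I$ on which $f>0$. Define the random vector $V_n$ by
$$V_{n,i}=\int K(u)v_{n,i}(u)\,du,\qquad v_{n,i}(u)=(b_n/n)^{1/2}(\Lambda_n-nf)(x_i-b_nu).$$

THEOREM 4.1. *Suppose Assumptions 1–3 hold, $f(x_i)>0$ for all $i$, and $K$ is a kernel as above. Let $N$ have law $N(\mathbf0,\boldsymbol C)$ and be independent of $V_n$. Then*
$$\sup_{u\in\mathbb R^k}\big|P(T_n\le u)-P(N+V_n\le u)\big|\to0.\tag{4.1}$$
*Hence $T_n$ converges in distribution if and only if $V_n$ does. Relation (1.1) holds if and only if $V_n\to\mathbf0$ in probability.*

PROOF. The vector $T_n$ is a function of $\xi_n$. By Theorem 3.1 and Assumption 3, we may replace $\xi_n$ by the Cox process $\tilde\xi_n$. Then $T_n$ becomes $N_n+V_n$, where
$$N_{n,i}=(nb_n)^{-1/2}\int K\Big(\frac{x_i-y}{b_n}\Big)\big(\tilde\xi_n(dy)-\Lambda_n(y)\,dy\big).$$
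Given the innovations, the $N_{n,i}$ are independent centered compound Poisson variables. Their jumps are bounded by $C(nb_n)^{-1/2}$. By Lemma 2.5, their conditional variances satisfy
$$n^{-1}\int K^2(u)\Lambda_n(x_i-b_nu)\,du\to f(x_i)\int K^2\quad\text{almost surely}.$$
Expansion of the characteristic exponent shows that the conditional law of $N_n$ converges to $N(\mathbf0,\boldsymbol C)$, almost surely. The limiting distribution function is continuous, so the conditional distribution functions converge uniformly. Evaluating them at $u-V_n$ and taking expectations proves (4.1).

The characteristic function of $N+V_n$ is that of $V_n$ multiplied by a fixed continuous function without zeros. The remaining assertions follow from Lévy's continuity theorem. □

Under their assumptions, Wu and Mielniczuk (2002) proved that the martingale $T_n-V_n$ is asymptotically normal. That fact alone does not determine the law of $T_n$ when $V_n$ is of order one, nor does it show that $V_n\to\mathbf0$ is necessary for (1.1). Theorem 4.1 settles both points. The next theorem shows that asymptotic normality, when it holds for all kernels, implies approximation in total variation.

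THEOREM 4.2. *Suppose Assumptions 1–3 hold and $f(x_i)>0$ for all $i$. The following are equivalent:*

(i) *relation (1.1) holds for every bounded density $K$ vanishing outside $[-1,1]$;*

(ii) *$n^{-1}\int_{B_n}(\Lambda_n-nf)^2\to0$ in probability;*

(iii) *$d(\xi_n,\xi_n^*)\to0$.*

PROOF. Assume (ii). By (2.3), the bounded variable $\|\Pi_{\Lambda_n}-\Pi_{nf}\|$ tends to zero in probability, and hence in mean. Theorem 3.1 and Lemma 2.2 give (iii).

Statement (iii) implies (i) by Lindeberg's theorem for the i.i.d. sample.

Assume (i). Apply Theorem 4.1 to the kernels proportional to $2+u^r$ on $[-1,1]$, for $0\le r<J$. By linearity, $\int_{-1}^1u^rv_{n,i}(u)\,du\to0$ in probability for each such $r$. Thus the projection of $v_{n,i}$, in $L^2[-1,1]$, on the polynomials of degree less than $J$ tends to zero in probability. On the other hand,
$$|v_{n,i}^{(J)}|\le C(nb_n)^{1/2}b_n^J\to0$$
by Assumption 3. By Taylor's formula, the distance from $v_{n,i}$ to those polynomials also tends to zero. Hence $\sum_i\int_{-1}^1v_{n,i}^2\to0$ in probability, which is (ii). □

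Under regular long memory the random density can be made explicit, up to and including the bandwidth at which whitening breaks down.

COROLLARY 4.1. *In the setting of Theorem 4.2, suppose that $EZ_1=0$, $EZ_1^2<\infty$ and $a_r\sim\kappa r^{-\beta}$, with $\kappa\ne0$ and $1/2<\beta<1$. Let $S_n=Y_1+\dots+Y_n$ and $\sigma_n^2=\operatorname{Var}S_n$, which is of order $n^{3-2\beta}$.*

(a) *If $f'(x_i)\ne0$ for some $i$, then (i)–(iii) hold if and only if $b_nn^{2-2\beta}\to0$.*

(b) *If $b_nn^{2-2\beta}=O(1)$, then $d(\xi_n,\xi_n')\to0$. Here $\xi_n'$ is the window sample of $X_t^*+\sigma_nW/n$, $1\le t\le n$, where the $X_t^*$ are i.i.d. with density $f$ and $W$ is a single independent standard normal variable.*

PROOF. We need the first order reduction principle of Ho and Hsing (1996), in the form
$$\sup_yE\big(\Lambda_n(y)-nf(y)+f'(y)S_n\big)^2=o(\sigma_n^2).\tag{4.2}$$
Here is a proof under our assumptions. Let $g_r$ be the density of $\sum_{i<r}a_iZ_i$, and let $Z_0'$ be an independent copy of $Z_0$. For $r\ge1$, the conditional expectations of $p_r(y)+f'(y)Y_r$ given $\mathcal F_0$ and given $\mathcal F_{-1}$ differ by
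$$a_rE\Big\{(Z_0-Z_0')\int_0^1\big(f'(y)-g_r'(y-\omega_{r,\theta})\big)\,d\theta\ \Big|\ \mathcal F_0\Big\},$$
where $\omega_{r,\theta}=a_r(\theta Z_0+(1-\theta)Z_0')+\sum_{i>r}a_iZ_{r-i}$.

The functions $g_r'$ are uniformly bounded, have a common Lipschitz constant, and converge uniformly to $f'$. Also $\sup_\theta|\omega_{r,\theta}|\to0$ in probability. Hence the displayed difference has $L^2$ norm at most $e_r=o(r^{-\beta})$, uniformly in $y$. Put $e_r=0$ for $r\le0$. By orthogonality of martingale differences, the left hand side of (4.2) is at most $\sum_j(\sum_{t=1}^ne_{t-j})^2=o(n^{3-2\beta})$.

Since $\sigma_n\to\infty$, the central limit theorem for linear processes gives $S_n/\sigma_n\xrightarrow{d}N(0,1)$ (Ibragimov and Linnik (1971), Theorem 18.6.5). By (4.2), the quantity in (ii) equals
$$\frac{2b_n\sigma_n^2}{n}\Big\{\frac{S_n^2}{\sigma_n^2}\sum_if'(x_i)^2+o_P(1)\Big\}.$$
This proves (a).

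For (b), use the quantile transformation to obtain standard normal variables $W_n$ with $S_n/\sigma_n-W_n\to0$ in probability. Put $\lambda=nf(\cdot-\sigma_nW_n/n)$. Uniformly on the line, $\lambda=nf-f'S_n+o_P(\sigma_n)$. Therefore
$$\int_{B_n}(\Lambda_n-\lambda)^2/\lambda=o_P(b_n\sigma_n^2/n)=o_P(1).$$
Now apply (2.3), Lemma 2.2 and Theorem 3.1. □

## 5. Asymptotic normality: bounded innovation densities

We now replace Assumption 2 by a moment condition.

ASSUMPTION 2′. $EZ_1=0$ and $EZ_1^2<\infty$.

It is useful to allow a small perturbation of the data. Let $0\le\epsilon\le1$, and let the $U_t$ be i.i.d., uniform on $[-1,1]$ and independent of the innovations. Until the end of Lemma 5.1, the observations are $X_t+\epsilon U_t$. The symbols $f,p_t,\zeta_t,\xi_n$ refer to these observations, and $\mathcal F_t$ includes the $U_s$ with $s\le t$. Constants depend on $\epsilon$ only through a lower bound for $\inf_If$.

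Let $g_r$ be the density of $\epsilon U_0+\sum_{i<r}a_iZ_i$, defined pointwise as a convolution of $g$. Put
$$c_r=\sup_{|u-v|\le|a_r|}|g_r(u)-g_r(v)|,\qquad \Gamma_m=1+\sum_{\substack{r,r'\ge1\\|r-r'|\le m}}c_rc_{r'},\qquad \Sigma_m=\sum_{i=1}^m\Gamma_i.$$
The $c_r$ play the role of the predictive dependence measures of Wu (2005).

Given $\mathcal F_t$, the observation at time $t+r$ has density $p_{t,r}=g_r(\cdot-\sum_{i\ge r}a_iZ_{t+r-i})$. Integrating out $Z_t$ turns this into $p_{t-1,r+1}$. Dividing a displacement into steps of length at most $|a_r|$, we find
$$|p_{t,r}-p_{t-1,r+1}|\le c_r(1+E|Z_1|+|Z_t|).\tag{5.1}$$
Put $c_r=0$ for $r\le0$. Orthogonality of martingale differences then gives
$$\sup_y\operatorname{Var}\sum_{t=1}^mp_t(y)\le C\sum_j\Big(\sum_{t=1}^mc_{t-j}\Big)^2=C\sum_{i=0}^{m-1}(\Gamma_i-1)\le C\Sigma_m.\tag{5.2}$$

LEMMA 5.1. *Under Assumptions 1 and 2′, for all integers $n\ge1$ and $s\ge0$,*
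$$\big\|\mathcal L(\xi_n)\Pi_{sf}-\Pi_{(n+s)f}\big\|\le C|B|\sum_{m=1}^n\frac{\Gamma_m}{m+s}.$$

PROOF. We may assume that $|B|\sum_{m\le n}\Gamma_m/(m+s)\le1$. Then
$$|B|\Sigma_m\le m+s,\qquad m\le n.\tag{5.3}$$

For an intensity $\lambda$ and a Borel set $G\subset B$ on which $\lambda>0$, write
$$\langle u\rangle=\Big(\int_Gu^2/\lambda\Big)^{1/2}+\int_{B\setminus G}|u|.$$
Split each integration variable between $G$ and $B\setminus G$. Use (2.2) for variables in $G$, and $\|D_x\|\le2$ for the others. This gives
$$\|[w]\Pi_\lambda\|\le4\langle u\rangle\langle v\rangle\quad\text{whenever }|w(x,y)|\le u(x)v(y).\tag{5.4}$$
If $\lambda+h\ge0$, then $\lambda+\theta h\ge(1-\theta)\lambda$ for $0\le\theta\le1$. Hence
$$\|\Pi_{\lambda+h}-(1+[h])\Pi_\lambda\|\le\int_0^1(1-\theta)\|[h]^2\Pi_{\lambda+\theta h}\|\,d\theta\le4\langle h\rangle^2.\tag{5.5}$$

Now put
$$\lambda_t=sf+\sum_{r=1}^{n-t}p_{t,r},\qquad \tilde Q_t=E(\Delta_{\xi_t}\Pi_{\lambda_t}).$$
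Then $\tilde Q_n=\mathcal L(\xi_n)\Pi_{sf}$ and $E\lambda_t=(n-t+s)f$. Conditioning reduces variance, so (5.2) gives $\operatorname{Var}\lambda_t(y)\le C\Sigma_{n-t}$. Applying (5.5) with $\lambda=(n+s)f$ and $G=B$, we get
$$\|\tilde Q_0-\Pi_{(n+s)f}\|\le C|B|\Sigma_n/(n+s).\tag{5.6}$$

Fix $1\le t\le n$, and put $m=n-t$ and $\ell=m+s$. If $\ell=0$, then $\|\tilde Q_t-\tilde Q_{t-1}\|\le4M|B|$. Otherwise take
$$\lambda=E(\lambda_t\mid\mathcal F_{t-1}),\qquad h=\lambda_t-\lambda,\qquad G=\{x\in B:\lambda(x)\ge\ell f(x)/2\}.$$
We have $\lambda_{t-1}=\lambda+p_t$, and (5.1) gives $|h|\le C\Gamma_m^{1/2}(1+|Z_t|)$. By (2.1),
$$E\{\Delta_{\zeta_t}(1+[h])\mid\mathcal F_{t-1}\}=1+[p_t]+[w],$$
where $w(x,y)=p_t(x)E\{h(y)\mid\mathcal F_{t-1},\,X_t+\epsilon U_t=x\}$. Under this conditioning, $|Z_t|\le1+|x-Y_t|$. Therefore
$$|w(x,y)|\le C\Gamma_m^{1/2}u(x),\qquad u(x)=p_t(x)(1+|x-Y_t|).$$
Apply (5.5) to $h$ and to $p_t$, and (5.4) to $w$. The result is
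$$\|\tilde Q_t-\tilde Q_{t-1}\|\le CE\big(\Gamma_m\langle1\rangle^2+\langle u\rangle^2\big).$$

We have $u\le C(1+|Y_t|)$ on $I$, and $\int_{\mathbb R}u^2\le ME(2+|Z_1|)^2$. It follows that
$$\langle1\rangle^2\le\frac{C|B|}{\ell}+2|B|\,|B\setminus G|,\qquad \langle u\rangle^2\le\frac{C(1+Y_t^2)|B|}{\ell}+C|B\setminus G|.$$
Chebyshev's inequality gives $E|B\setminus G|\le C|B|\Sigma_m/\ell^2$. Using (5.3) and $\Sigma_m\le\ell\Gamma_m$, we conclude that
$$\|\tilde Q_t-\tilde Q_{t-1}\|\le\frac{C|B|\Gamma_m}{m+s}\le\frac{2C|B|\Gamma_{m+1}}{m+1+s}.$$
Sum over $t$ and add (5.6). □

Taking $s=\epsilon=0$ and using Lemma 2.2, we obtain the following bound.

THEOREM 5.1. *Suppose Assumptions 1 and 2′ hold, and let $I$ be compact with $\inf_If>0$. With $\Gamma_m$ computed for $\epsilon=0$, for all $n\ge1$ and all Borel sets $B\subset I$,*
$$d(\xi_n,\xi_n^*)\le C|B|\sum_{m=1}^n\Gamma_m/m.$$

*Remark* 5.1. Suppose $c_r=O(|a_r|)$. The bound is then $C|B|\log(en)$ if $\sum|a_r|<\infty$, and $C|B|n^{2-2\beta}$ if $a_r=O(r^{-\beta})$ with $1/2<\beta<1$. Corollary 4.1(a) shows that the threshold given by the second bound is exact.

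The relation $c_r=O(|a_r|)$ holds as soon as one $g_r$ is Lipschitz. It also holds for every bounded $g$ if $|a_r|\ge r^{-A}$ for some $A>0$ and all large $r$. To see this, let $\varrho=\sup_{|u|\ge1}|\phi(u)|<1$. For large $r$, Fourier inversion gives
$$c_r\le\int\min(2,|a_ru|)\prod_{i<r}|\phi(a_iu)|\,du.$$
For $|u|\le r^A$, the product is at most $C\varrho^{|u|^{1/A}}$, so this range contributes $O(|a_r|)$. For $|u|>r^A$, keep two fixed factors with $a_i\neq0$, whose product is integrable because $\phi\in L^2$. The other factors show that this range contributes $O(\varrho^r)=O(|a_r|)$.

The last theorem is close to results of Wu and Mielniczuk (2002) and El Machkouri (2014). We include it because its second case contains Theorem 3.1 of Hallin and Tran (1996).

THEOREM 5.2. *Suppose Assumptions 1 and 2′ hold, $K$ is Lipschitz and integrable, $f$ is continuous at each $x_i$, $b_n\to0$ and $nb_n\to\infty$. If either $b_n\Gamma_n\to0$ for $\epsilon=0$, or $\sum|a_r|^{1/4}<\infty$, then (1.1) holds.*

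PROOF. We first prove (1.1) for the perturbed observations, whenever $0\le\epsilon_n\to0$ and $\theta_n=b_n\Gamma_n\to0$. This includes the first case. The perturbed marginal densities are bounded by $M$, and they tend to $f(x_i)$ along every sequence of points tending to $x_i$.

Split $T_{n,i}$ into its martingale and predictable parts. By (5.2), the variance of the predictable part is at most $C\theta_n(\int|K|)^2$. Hence
$$\limsup\operatorname{Var}T_{n,i}\le f(x_i)\int K^2$$
for every bounded integrable $K$. We may therefore discard the points with $f(x_i)=0$ and, by truncation, suppose that $K$ has compact support.

Apply Lemma 5.1 with $s=\lceil n\theta_n\rceil$ and with $B$ the union of the supports of the functions $K((x_i-\cdot)/b_n)$. The bound is at most $C\theta_n\log(1+1/\theta_n)$, which tends to zero. Under $\Pi_{(n+s)f}$, the centered and normalized kernel integrals converge to $N(\mathbf0,\boldsymbol C)$, as in the proof of Theorem 4.1. Under $\Pi_{sf}$, their variances are $O(s/n)=o(1)$. This proves the claim.

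For the second case, take $\epsilon_n=b_n^2$. Then $c_r\le M\min(1,|a_r|/b_n^2)$. By dominated convergence, with dominating sequence $|a_r|^{1/4}$,
$$b_n^{1/2}\sum_{r\ge0}\min(1,|a_r|/b_n^2)\to0.\tag{5.7}$$
Thus $b_n\Gamma_n\to0$, and (1.1) holds for the perturbed observations.

It remains to remove the perturbation. The difference
$$\psi_t=K\big((x_i-X_t-\epsilon_nU_t)/b_n\big)-K\big((x_i-X_t)/b_n\big)$$
is bounded by $Cb_n$ and is Lipschitz in $X_t$ with constant $C/b_n$. Hence $E(\psi_t\mid\mathcal F_{t-r})-E(\psi_t\mid\mathcal F_{t-r-1})$ has $L^2$ norm at most $Cb_n\min(1,|a_r|/b_n^2)$. For fixed $r$, these differences are orthogonal in $t$. By (5.7), the standard deviation of $\sum_{t=1}^n\psi_t$ is $o((nb_n)^{1/2})$. □
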